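# A Strong Converse Inequality for Multivariate Max-Min Neural Network Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the rate at which the multivariate max-min neural network operators $\mathcal L_n$ approximate a given function. For every $h:[0,1]^r\to[0,1]$, the larger of the uniform errors of $\mathcal L_n(h)$ and $\mathcal L_{2n}(h)$ is equivalent to an explicit max-min modulus of $h$ at $1/n$. The constants depend only on the activation function, not on the dimension, and no decay rate of the activation function is assumed. The equivalence extends to the quasi-interpolation operators, and to arbitrary boxes under a condition that we show to be necessary. It replaces the upper estimate of Yadav, Singh and Dai by a two-sided one. As consequences we obtain the exact order on Hölder classes, global inverse theorems and the saturation class.

## 1. Introduction and Preliminary

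A neural network operator is a network whose coefficients are samples of the target function, so that no training is needed. Its accuracy depends on the target and on the activation function $\mu$. We call $\mu:\mathbb R\to\mathbb R$ *sigmoidal* if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Costarelli and Spigler [9] studied linear operators of this kind for a general class of sigmoidal functions, and Costarelli and Vinti [10] introduced their max-product versions. Following the pseudo-linear approach of Bede et al. [4], Aslan [1] introduced the max-min operators. Aslan, De Marchi and Erb [2] treated a Kantorovich variant, and Yadav, Singh and Dai [14] the multivariate case. The rates in [1, 2, 14] are upper estimates. Saturation and inverse theorems are known for max-product operators [6, 7, 11], and inverse theorems for the linear ones [8]. We know of no such theorem for the max-min operators.

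We write $\vee$ for maximum or supremum and $\wedge$ for minimum; both are performed before addition and subtraction. The notation $X\asymp Y$ means that $X$ lies between two positive constant multiples of $Y$. Let $\mathcal R=\prod_{i=1}^r[a_i,b_i]$, and let $n$ be so large that $n(b_i-a_i)\ge2$ for all $i$. Put

$$J_n^r=\mathbb Z^r\cap n\mathcal R,\qquad \mathcal R_n=\prod_{i=1}^r\Big[\frac{\lceil na_i\rceil}{n},\frac{\lfloor nb_i\rfloor}{n}\Big].$$

Thus $\mathcal R_n=\mathcal R$ if $\mathcal R$ has integer vertices. The modulus of continuity on a set $D$, with respect to $\|\cdot\|_2$, is $\omega_D(h,\delta)$. The class $Lip_{\mathcal R}(\beta)$, $0<\beta\le1$, consists of the functions $\mathcal R\to[0,1]$ that are Hölder continuous of order $\beta$.

Throughout, $\mu$ is a non-decreasing sigmoidal function such that

- (a) $\mu-\frac12$ is odd;
- (b) $\mu$ is Lipschitz on $\mathbb R$ and concave on $[0,\infty)$.

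Set $\varphi(t)=\frac12[\mu(t+1)-\mu(t-1)]$ and $\rho(\bar y)=\prod_i\varphi(y_i)$. For $h:\mathcal R\to[0,1]$, the operator of [14] is

$$\mathcal L_n(h;\bar y)=\bigvee_{\bar k\in J_n^r}h(\bar k/n)\wedge w_{n,\bar k}(\bar y),\qquad w_{n,\bar k}(\bar y)=\frac{\rho(n\bar y-\bar k)}{\bigvee_{\bar d\in J_n^r}\rho(n\bar y-\bar d)}. \tag{1.1}$$

Its error is $E_n(h)=\sup_{\mathcal R}|\mathcal L_n(h)-h|$.

The hypotheses of [14] are stronger than (a) and (b). They include $\mu\in C^2(\mathbb R)$ and

- (c) $\mu(y)=O(|y|^{-\alpha})$ as $y\to-\infty$, for some $\alpha>0$.

Under them, [14, Theorem 3.1] gives, for continuous $h$ and for $\delta_n\to0$ with $n\delta_n\to\infty$,

$$E_n(h)\le\omega_{\mathcal R}(h,\delta_n)\vee\frac{m_\alpha(\rho)}{\varphi(1)^r(n\delta_n)^\alpha},\qquad m_\alpha(\rho)=\sup_{\bar z}\rho(\bar z)\|\bar z\|_2^\alpha. \tag{1.2}$$

On $Lip_{\mathcal R}(\beta)$ this is $O(n^{-\alpha\beta/(\alpha+\beta)})$. The Hölder rate in [2] is the same one, because the exponent in (c) is denoted there by $1+\alpha$.

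We replace the right side of (1.2) by the following quantity.

**Definition 1.1.** Let

$$\psi(t)=1\wedge\frac{\varphi(t)}{\varphi(1/2)},\qquad\Psi(\bar z)=\prod_{i=1}^r\psi(z_i).$$

The *max-min modulus* of $h$ on a box $D$ is

$$\Omega_D(h,\delta)=\sup_{\bar x,\bar y\in D}\Big\{h(\bar x)\wedge\Psi\Big(\frac{\bar x-\bar y}{\delta}\Big)-h(\bar y)\Big\},\qquad\delta>0.$$

We define $\psi^*,\Psi^*,\Omega_D^*$ in the same way, with $\varphi(1)$ in place of $\varphi(1/2)$.

The supremum over $\bar x$ is a dilation in the sense of fuzzy mathematical morphology [5]. A link between max-min sampling operators and dilations has been announced by Aslan and Erb [3].

Our main result, Theorem 3.1, gives on the unit cube

$$C_\mu^{-1}\,\Omega_{\mathcal R}(h,1/n)\le E_n(h)\vee E_{2n}(h)\le\Omega_{\mathcal R}(h,1/n)$$

for all $h$, $n$ and $r$. The left inequality is a strong converse inequality with two terms, in the terminology of Ditzian and Ivanov [12]. For boxes with non-integer vertices we also use the condition

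- (d) there is $\lambda\in\mathbb N$ such that $\varphi(\lambda t)/\varphi(1)\le\varphi(t)/\varphi(1/2)$ for all $t\ge\frac12$.

It holds if $\varphi$ has compact support, or if $\varphi(t)\asymp e^{-ct}$ or $\varphi(t)\asymp t^{-1-\alpha}$ on $[\frac12,\infty)$. Conditions (c) and (d) are assumed only where stated.

The next lemma collects what we need about the kernel. Most of it is standard (cf. [9, 10]).

**Lemma 1.2.**

- $(A_1)$ $\varphi$ is even, Lipschitz, integrable, non-increasing on $[0,\infty)$ and concave on $[-1,1]$, and $\varphi(1)>0$.
- $(A_2)$ $\varphi(t)\le\frac2t\mu(-t/2)$ for $t\ge2$. In particular, (c) implies $\varphi(t)=O(t^{-1-\alpha})$.
- $(A_3)$ Let $\bar y\in\mathcal R$, and let $\bar j\in J_n^r$ be nearest to $n\bar y$. Then
$$w_{n,\bar k}(\bar y)=\prod_{i=1}^r\frac{\varphi(ny_i-k_i)}{\varphi(ny_i-j_i)},$$
and each factor is at most $1$. Hence $w_{n,\bar j}(\bar y)=1$ and $w_{n,\bar k}(\bar y)\le\Psi^*(n\bar y-\bar k)$. If $\bar y\in\mathcal R_n$, then $w_{n,\bar k}(\bar y)\le\Psi(n\bar y-\bar k)$.

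**Proof.** Outside a null set, $\mu'$ is even and non-increasing on $[0,\infty)$, and $\varphi(t)=\frac12\int_{t-1}^{t+1}\mu'$. This gives the first four assertions of $(A_1)$. Concavity follows from $2\varphi(t)=\mu(1+t)+\mu(1-t)-1$. If $2\varphi(1)=\mu(2)-\mu(0)$ were zero, concavity would force $\mu\le\frac12$, which is impossible.

For $(A_2)$, note that $\varphi(t)$ is the slope of the chord of $\mu$ over $[t-1,t+1]$. By concavity it is at most the slope over $[t/2,t+1]$, which is at most $\frac2t(1-\mu(t/2))=\frac2t\mu(-t/2)$.

The formula in $(A_3)$ follows from the monotonicity of $\varphi$. The bounds follow because $\|n\bar y-\bar j\|_\infty$ is less than $1$ on $\mathcal R$ and at most $\frac12$ on $\mathcal R_n$. ∎

## 2. Convergence of multivariate max-min neural network operators

We begin with the direct estimate.

**Theorem 2.1.** For every $h:\mathcal R\to[0,1]$ and every $\delta>0$,

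$$\sup_{\mathcal R_n}|\mathcal L_n(h)-h|\le\Omega_{\mathcal R_n}(h,1/n), \tag{2.1}$$

$$E_n(h)\le\Omega^*_{\mathcal R}(h,1/n)\le\omega_{\mathcal R}(h,\delta)\vee\sup_{\|\bar z\|_2>n\delta}\Psi^*(\bar z). \tag{2.2}$$

The last supremum is at most $\psi^*(n\delta/\sqrt r)$. In particular, $E_n(h)\to0$ for every continuous $h$, without condition (c).

Since $\Psi^*\le\rho/\varphi(1)^r$, estimate (2.2) contains (1.2).

**Proof.** Let $\bar y\in\mathcal R_n$, and let $\bar j$ be as in $(A_3)$. The bound $w_{n,\bar k}(\bar y)\le\Psi(n\bar y-\bar k)$ gives $\mathcal L_n(h;\bar y)\le h(\bar y)+\Omega_{\mathcal R_n}(h,1/n)$. On the other hand, $\mathcal L_n(h;\bar y)\ge h(\bar j/n)$ and $\Psi(n\bar y-\bar j)=1$, so

$$h(\bar y)-\mathcal L_n(h;\bar y)\le h(\bar y)\wedge\Psi(n\bar y-\bar j)-h(\bar j/n)\le\Omega_{\mathcal R_n}(h,1/n).$$

This proves (2.1). The same argument with $\Psi^*$ gives the first inequality in (2.2). For the second, treat the cases $\|\bar x-\bar y\|_2\le\delta$ and $\|\bar x-\bar y\|_2>\delta$ separately in Definition 1.1. Finally, if $\|\bar z\|_2>n\delta$, then $|z_i|>n\delta/\sqrt r$ for some $i$. Convergence follows on letting $n\to\infty$ and then $\delta\to0$. ∎

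The following properties of the modulus will be used in Section 3.

**Lemma 2.2.** Let $D$ be a box, $h:D\to[0,1]$ and $N\in\mathbb N$.

- $(B_1)$ $\Omega_D(h,\cdot)$ is non-decreasing, and $\omega_D(h,\delta/2)\le\Omega_D(h,\delta)\le\Omega_D^*(h,\delta)\le1$.
- $(B_2)$ Let $\bar x_0,\dots,\bar x_N\in D$ satisfy $h(\bar x_0)\ge u$ and $\Psi((\bar x_{j-1}-\bar x_j)/\delta)\ge u$ for all $j$. Then $h(\bar x_N)\ge u-N\Omega_D(h,\delta)$.
- $(B_3)$ $\Omega_D(h,N\delta)\le N\Omega_D(h,\delta)$.
- $(B_4)$ If (d) holds, then $\Omega_D^*(h,\delta)\le\lambda\Omega_D(h,\delta)$. If instead $h\ge c>0$, the same inequality holds for any $\lambda\in\mathbb N$ with $\psi^*(\lambda/2)\le c$, and also $\Omega_D^*(h,\delta)\le\omega_D(h,\sqrt r\lambda\delta/2)$.

**Proof.** $(B_1)$ holds because $\psi$ is non-increasing on $[0,\infty)$, equals $1$ on $[0,\frac12]$, and is at most $\psi^*$.

$(B_2)$ follows by induction from $h(\bar x_j)\ge h(\bar x_{j-1})\wedge u-\Omega_D(h,\delta)$. For $(B_3)$, apply $(B_2)$ to equally spaced points from $\bar x$ to $\bar y$, with $u=h(\bar x)\wedge\Psi((\bar x-\bar y)/(N\delta))$.

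Under (d) we have $\psi^*(\lambda t)\le\psi(t)$ for all $t$. Hence $\Omega_D^*(h,\delta)\le\Omega_D(h,\lambda\delta)$, and $(B_3)$ applies. If $h\ge c$, a positive term in the supremum defining $\Omega_D^*(h,\delta)$ requires $\Psi^*((\bar x-\bar y)/\delta)>c$, and so $\|\bar x-\bar y\|_\infty\le\lambda\delta/2$. For such a pair, $h(\bar x)-h(\bar y)$ is bounded both by $\Omega_D(h,\lambda\delta)$ and by $\omega_D(h,\sqrt r\lambda\delta/2)$. ∎

## 3. Exact rate of approximation for multivariate max-min neural network operators

We now state the main result. No continuity of $h$ is assumed.

**Theorem 3.1.** There is a constant $C_\mu$, depending only on $\mu$, such that for all $r$, $\mathcal R$, $n$ and all $h:\mathcal R\to[0,1]$,

$$\Omega_{\mathcal R_n}(h,1/n)\le C_\mu\big(E_n(h)\vee E_{2n}(h)\big). \tag{3.1}$$

Suppose in addition that at least one of the following holds:

- (i) $\mathcal R$ has integer vertices;
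- (ii) $\mu$ satisfies (d);
- (iii) $\inf h>0$.

Then

$$\frac{\Omega_{\mathcal R}(h,1/n)}{(2\lambda+1)C_\mu+2}\le E_n(h)\vee E_{2n}(h)\le\lambda\,\Omega_{\mathcal R}(h,1/n). \tag{3.2}$$

Here $\lambda=1$ in case (i), and $\lambda$ is as in $(B_4)$ in the other two cases.

The proof needs four lemmas. Fix $h$ and $n$, and put

$$E=E_n(h)\vee E_{2n}(h),\qquad Q=n\mathcal R_n,\qquad f(\bar z)=h(\bar z/n)\quad(\bar z\in Q).$$

We call the points of $Q\cap\mathbb Z^r$ *nodes* and the points of $Q\cap\frac12\mathbb Z^r$ *half-nodes*. Every auxiliary point below lies coordinatewise between two points of $Q$, and therefore lies in $Q$.

For $0\le s\le\frac12$ and $\bar d\in\mathbb Z^r$, define

$$q(s)=\frac{\varphi(1-s)}{\varphi(s)},\qquad q_0=q(0)\in(0,1],\qquad W_s(\bar d)=\prod_{i:\,d_i\ne0}\frac{\varphi(|d_i|-s)}{\varphi(s)}.$$

Each factor of $W_s(\bar d)$ is at most $q(s)\le1$. Moreover, $W_s(\bar d)$ is non-decreasing in $s$ and non-increasing in each $|d_i|$. Finally, let

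$$\Delta(s)=\sup\big\{f(\bar k+\bar d)\wedge W_s(\bar d)-f(\bar k):\ \bar k\text{ and }\bar k+\bar d\text{ are nodes}\big\}\ge0.$$

The sign $\operatorname{sgn}\bar d$ is taken coordinatewise, with $\operatorname{sgn}0=0$.

**Lemma 3.2.** Let $0\le s\le\frac12$ and $\bar d\in\mathbb Z^r$.

- $(C_1)$ If $\bar k$ and $\bar k+\bar d$ are nodes, then $f(\bar k+\bar d)\wedge W_s(\bar d)\le f(\bar k+s\operatorname{sgn}\bar d)+E$.
- $(C_2)$ If $\bar p$ and $\bar p+\bar d/2$ are half-nodes, then $f(\bar p+\bar d/2)\wedge W_s(\bar d)\le f(\bar p+\frac s2\operatorname{sgn}\bar d)+E$.
- $(C_3)$ If $\bar k$ is a node, $\bar z\in Q$ and $\|\bar z-\bar k\|_\infty\le s$, then $f(\bar k)-E\le f(\bar z)\le f(\bar k)+\Delta(s)+E$.
- $(C_4)$ Under the assumptions of $(C_3)$, also $f(\bar z)\le f(\bar k)\vee q(s)+E$.

**Proof.** If $n\bar y=\bar k+s\operatorname{sgn}\bar d$, then $(A_3)$ gives $w_{n,\bar k+\bar d}(\bar y)=W_s(\bar d)$. The left side of $(C_1)$ is therefore at most $\mathcal L_n(h;\bar y)\le h(\bar y)+E$. The same argument for $\mathcal L_{2n}$, with the indices $2\bar p$ and $2\bar p+\bar d$ in $J_{2n}^r$, gives $(C_2)$.

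In $(C_3)$ and $(C_4)$, the node $\bar k$ is nearest to $\bar z$. At $\bar z/n$ its weight is $1$, and the weight of any node $\bar k+\bar d$ is at most $W_s(\bar d)$. For $\bar d\ne0$ this is at most $q(s)$. Thus $\mathcal L_n(h;\bar z/n)$ is at least $f(\bar k)$, and it is at most both $f(\bar k)+\Delta(s)$ and $f(\bar k)\vee q(s)$. It differs from $f(\bar z)$ by at most $E$. ∎

The lower bound in $(C_3)$, taken at midpoints, is also the starting point of the max-product saturation proof in [6], which follows Coroianu and Gal [7]. There it is summed over all the scales $2^jn$. The next lemmas use only the scales $n$ and $2n$.

**Lemma 3.3.** For $0\le s\le\frac12$ we have $\Delta(s)\le2\Delta(s/2)+5E$.

**Proof.** Put $\eta=\Delta(s/2)+2E$. If $\bar k$ is a node and $\bar k+\bar d/2$ is a half-node, then $(C_2)$ and $(C_3)$ give

$$f(\bar k+\bar d/2)\wedge W_s(\bar d)\le f(\bar k)+\eta. \tag{3.3}$$

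Now let $\bar k$ and $\bar k+\bar d$ be nodes, and put $v=f(\bar k+\bar d)\wedge W_s(\bar d)$. Define $d_i'=(\operatorname{sgn}d_i)\lfloor|d_i|/2\rfloor$ and the node $\bar k'=\bar k+\bar d-\bar d'$.

Since $W_s(2\bar d')\ge W_s(\bar d)$, inequality (3.3) for $\bar k'$ and $2\bar d'$ gives $v\le f(\bar k')+\eta$. Since $\|\bar k+\bar d/2-\bar k'\|_\infty\le\frac12$, $(C_3)$ then gives

$$f(\bar k+\bar d/2)\ge f(\bar k')-E\ge v-\eta-E.$$

Also $W_s(\bar d)\ge v$. So (3.3) for $\bar k$ and $\bar d$ yields $v-f(\bar k)\le2\eta+E$, which is the assertion. ∎

**Lemma 3.4.** Suppose $q_0<1$. There is $K_1=K_1(\mu)$ such that $|f(\bar k+\bar e)-f(\bar k)|\le K_1E$ whenever $\bar k$ and $\bar k+\bar e$ are nodes with $\|\bar e\|_2=1$.

**Proof.** The function $q$ is non-decreasing and Lipschitz, say with constant $L$, and $q(\frac12)=1$. Concavity of $\varphi$ on $[0,1]$ gives

$$q(s)\ge\frac{\varphi(1-s)}{\varphi(0)}\ge q_0+(1-q_0)s.$$

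Choose $m\in\mathbb N$ with $2^{-m}L\le(1-q_0)/2$. Then

$$q(2^{-m}s)\le\tfrac12\big(q_0+q(s)\big),\qquad0\le s\le\tfrac12. \tag{3.4}$$

By symmetry we may assume $u:=f(\bar k)<v:=f(\bar k+\bar e)$. Using $(C_3)$, $(C_2)$ and $(C_4)$ in this order, we obtain

$$v\wedge q(s)-E\le f(\bar k+\tfrac12\bar e)\wedge q(s)\le f(\bar k+\tfrac s2\bar e)+E\le u\vee q(s/2)+2E.$$

In other words,

$$\operatorname{length}\big([u,v]\cap[q(s/2),q(s)]\big)\le3E,\qquad0\le s\le\tfrac12. \tag{3.5}$$

Next, $(C_1)$ with $s=0$ gives $v\wedge q_0-u\le E$. This settles the case $v\le q_0$.

If $v>q_0$, put $u'=u\vee q_0$, so that $u'-u\le E$, and choose $s$ with $q(s)=v$. By (3.4), the $m$ intervals $[q(2^{-j-1}s),q(2^{-j}s)]$, $0\le j<m$, cover $[\frac12(u'+v),v]\subset[u,v]$. Hence (3.5) gives $v-u'\le6mE$. We may take $K_1=6m+1$. ∎

**Lemma 3.5.** There is $K_2=K_2(\mu)$ such that $\Delta(\frac12)\le K_2E$.

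**Proof.** Let $\bar k$ and $\bar k+\bar d$ be nodes, and put $\bar\sigma=\operatorname{sgn}\bar d$.

Suppose first that $q_0=1$, so that $\varphi$ is constant on $[0,1]$. Then $W_0(\bar\sigma)=1$ and $W_0(\bar d-\bar\sigma)\ge W_{1/2}(\bar d)$. Two applications of $(C_1)$ with $s=0$ give

$$f(\bar k+\bar d)\wedge W_{1/2}(\bar d)\le f(\bar k+\bar\sigma)+E\le f(\bar k)+2E.$$

Now suppose $q_0<1$. Choose $l,T\in\mathbb N$, depending only on $\mu$, such that

$$q(2^{-l})^2\le q_0,\qquad\varphi(T-\tfrac12)\le q_0\,\varphi(\tfrac12).$$

We estimate $\Delta(2^{-l})$. Put $v=f(\bar k+\bar d)\wedge W_{2^{-l}}(\bar d)$; we may assume $v>0$. If $\bar d$ has $N$ non-zero coordinates, then

$$v\le q(2^{-l})^N\le q_0^{N/2}. \tag{3.6}$$

*Case $v>q_0$.* Here $N\le1$ by (3.6), and $\|\bar d\|_\infty<T$ by the choice of $T$. Lemma 3.4 gives $v\le f(\bar k+\bar d)\le f(\bar k)+TK_1E$.

*Case $v\le q_0$.* Let $P\ge1$ be the largest integer with $q_0^P\ge v$. Then $q_0^{2P}\le q_0^{P+1}<v$, so $N<4P$ by (3.6). We can therefore write $\bar\sigma=\bar\sigma^1+\dots+\bar\sigma^4$, where the summands have disjoint supports of size at most $P$. Each satisfies $W_0(\bar\sigma^j)\ge q_0^P\ge v$.

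Consider the half-nodes $\bar p_j=\bar k+\frac12(\bar\sigma^1+\dots+\bar\sigma^j)$, $0\le j\le4$. By $(C_1)$ with $s=\frac12$, we have $f(\bar p_4)\ge v-E$. By $(C_2)$ with $s=0$,

$$f(\bar p_{j-1})\ge f(\bar p_j)\wedge v-E,\qquad 1\le j\le4.$$

Hence $f(\bar k)=f(\bar p_0)\ge v-5E$.

The two cases give $\Delta(2^{-l})\le(TK_1+5)E$. Lemma 3.3 can be written as $\Delta(s)+5E\le2(\Delta(s/2)+5E)$. Applying it $l-1$ times gives $\Delta(\frac12)\le2^{l-1}(TK_1+10)E$. ∎

**Proof of Theorem 3.1.** Write $\Delta=\Delta(\frac12)$. Let $\bar x,\bar y\in Q$ have nearest nodes $\bar j,\bar k$, respectively, and put $\bar j'=\bar j-\operatorname{sgn}(\bar j-\bar k)$. Since $W_{1/2}(\bar j-\bar j')=1$, we have $f(\bar j)\le f(\bar j')+\Delta$. By $(C_3)$,

$$f(\bar x)\le f(\bar j')+2\Delta+E.$$

For every $i$,

$$|j_i'-k_i|=(|j_i-k_i|-1)\vee0\le|x_i-y_i|.$$

Hence $\Psi(\bar x-\bar y)\le\Psi(\bar j'-\bar k)\le W_{1/2}(\bar j'-\bar k)$. Using $(C_3)$ once more, we get

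$$\begin{aligned}f(\bar x)\wedge\Psi(\bar x-\bar y)&\le f(\bar j')\wedge W_{1/2}(\bar j'-\bar k)+2\Delta+E\\&\le f(\bar k)+3\Delta+E\le f(\bar y)+3\Delta+2E.\end{aligned}$$

By Lemma 3.5, this proves (3.1) with $C_\mu=3K_2+2$.

In case (i) we have $\mathcal R_n=\mathcal R_{2n}=\mathcal R$, so (3.2) follows from (3.1), (2.1) and $(B_1)$.

In cases (ii) and (iii), the right inequality of (3.2) follows from (2.2), $(B_4)$ and $(B_1)$. For the left one, put $\Omega_n=\Omega_{\mathcal R_n}(h,1/n)$ and let $\pi:\mathcal R\to\mathcal R_n$ be the nearest point map. It acts coordinatewise, fixes the sample points, and does not increase the distance in any coordinate.

For $\bar y\in\mathcal R$, $(A_3)$ therefore gives $w_{n,\bar k}(\bar y)\le\Psi^*(n\pi\bar y-\bar k)$. By $(B_4)$ on $\mathcal R_n$,

$$\mathcal L_n(h;\bar y)\le h(\pi\bar y)+\lambda\Omega_n.$$

A node $\bar j$ nearest to $n\bar y$ satisfies $\|n\pi\bar y-\bar j\|_\infty\le\frac12$, so

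$$\mathcal L_n(h;\bar y)\ge h(\bar j/n)\ge h(\pi\bar y)-\Omega_n.$$

Thus $|h(\bar y)-h(\pi\bar y)|\le\lambda\Omega_n+E$ on $\mathcal R$. Since $\Psi(n(\bar x-\bar y))\le\Psi(n(\pi\bar x-\pi\bar y))$, it follows that

$$\Omega_{\mathcal R}(h,1/n)\le\Omega_n+2(\lambda\Omega_n+E).$$

Now apply (3.1). ∎

**Remark 3.6 (two indices are needed).** Suppose $\varphi(1)<\varphi(0)$, as for the logistic function. At a sample point $\bar k/n$, all weights other than $w_{n,\bar k}$ are at most $q_0<1$. So $\mathcal L_n$ interpolates every $g:\mathcal R\to[q_0,1]$ at the sample points. If the samples of $g$ are not all equal, then $h=\mathcal L_n(g)$ is continuous and non-constant, while $E_n(h)=0$. Hence $E_{2n}(h)$ cannot be omitted from (3.1) or (3.2).

**Remark 3.7 (condition (d) is needed).** If (d) fails, then on $\mathcal R=[a,a+1]$ with $a$ irrational the right inequality in (3.2) holds with no constant independent of $h$ and $n$.

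Indeed, in this case $\varphi(1)<\varphi(\frac12)$, so $\kappa=\varphi(\theta)/\varphi(\frac12)<1$ for some $\theta\in(\frac12,1)$. For each integer $N\ge2$ there is $t\ge\frac12$ with $\varphi(Nt)>\kappa\varphi(t)$, since otherwise (d) would hold with a power of $N$. Put $u=\psi(t)$ and $v=\varphi(Nt)/\varphi(\theta)$. Then $u<v$, and $v<1$ for large $N$.

Let $h(y)=u+(v-u)(y-a)$. A positive term in Definition 1.1 with $\delta=1/n$ requires $|x-y|<t/n$. Hence $\Omega_{\mathcal R}(h,1/n)\le(v-u)t/n$.

There are infinitely many $n>Nt$ with $\lceil na\rceil-na\ge\theta$. For these $n$, the index $\lfloor na+Nt\rfloor$ has weight at least $v=\max h$ at the point $a$. Therefore

$$E_n(h)\ge(v-u)\frac{Nt-1}{n}\ge(N-2)\,\Omega_{\mathcal R}(h,1/n).$$

For functions bounded away from zero, the ordinary modulus of continuity gives the exact rate, however slowly $\mu$ decays.

**Corollary 3.8.** If $h\ge c>0$, then

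$$E_n(h)\vee E_{2n}(h)\asymp\omega_{\mathcal R}(h,1/n),$$

with constants depending only on $\mu$, $r$ and $c$.

**Proof.** Combine (3.2), $(B_1)$ and $(B_4)$ with $\omega_{\mathcal R}(h,N\delta)\le N\omega_{\mathcal R}(h,\delta)$. ∎

On a whole Hölder class, the order is decided by functions that have zeros.

**Corollary 3.9.** Let $0<\beta\le1$, and let $t_n$ be the unique positive solution of $\varphi(t)=(t/n)^\beta$. Then $E_n(h)=O((t_n/n)^\beta)$ for every $h\in Lip_{\mathcal R}(\beta)$, and $E_n(h)\asymp(t_n/n)^\beta$ for some such $h$. In particular, (c) implies

$$E_n(h)=O\big(n^{-\frac{(\alpha+1)\beta}{\alpha+1+\beta}}\big),\qquad h\in Lip_{\mathcal R}(\beta). \tag{3.7}$$

**Proof.** The upper bound is (2.2) with $\delta=\sqrt r\,t_n/n$. Under (c), $(A_2)$ gives $t_n=O(n^{\beta/(\alpha+1+\beta)})$, and (3.7) follows.

For the lower bound, let $h_M(\bar y)=1\wedge M(y_1-a_1)^\beta$ with $M>0$, and let $1\le t\le n(b_1-a_1)$. The function $h_M$ vanishes at the corner $(a_1,\dots,a_r)$. At that corner, the index $(\lfloor na_1+t\rfloor,\lceil na_2\rceil,\dots,\lceil na_r\rceil)$ has weight at least $\varphi(t)/\varphi(0)\ge\varphi(t)$. Hence

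$$E_n(h_M)\ge M\Big(\frac{t-1}{n}\Big)^\beta\wedge\varphi(t). \tag{3.8}$$

Since $\varphi$ vanishes at infinity, $t_n/n\to0$. By continuity, $\varphi(t^0)>0$ for some $t^0>1$, so $t_n\ge t^0$ for large $n$. Taking $t=t_n$ in (3.8) completes the proof. ∎

We can also describe all functions that are approximated at a given power rate. For $0<u\le1$, put

$$\tau(u)=\max\{t\ge0:\psi(t)\ge u\},\qquad\Lambda(u)=\int_0^u\tau(v)\,dv,\qquad\Lambda(0)=0.$$

The function $\tau$ is non-increasing and at least $\frac12$, and $\Lambda(1)=\int_0^\infty\psi<\infty$.

**Theorem 3.10.** Assume (i) or (ii). Let $h:\mathcal R\to[0,1]$ and $0<\beta\le1$.

1. $E_n(h)=O(n^{-\beta})$ if and only if there is $M$ such that
$$\big(h(\bar x)-h(\bar y)\big)\,\tau(h(\bar x))^\beta\le M\|\bar x-\bar y\|_2^\beta\quad\text{whenever }h(\bar x)>h(\bar y). \tag{3.9}$$
2. $E_n(h)=O(1/n)$ if and only if $\Lambda\circ h$ is Lipschitz.
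3. If $\liminf_{n\to\infty}n\big(E_n(h)\vee E_{2n}(h)\big)=0$, then $h$ is constant.

**Proof.** (1) By (3.2) and $(B_1)$, $E_n(h)=O(n^{-\beta})$ if and only if $\Omega_{\mathcal R}(h,\delta)\le M'\delta^\beta$ for some $M'$ and all $\delta>0$.

Assume this bound, and let $u=h(\bar x)>h(\bar y)$. Put $\delta=\|\bar x-\bar y\|_2/\tau(u)$, and pass from $\bar x$ to $\bar y$ by changing one coordinate at a time. Each of the $r$ steps $\bar z$ satisfies $\Psi(\bar z/\delta)\ge\psi(\tau(u))\ge u$. So $(B_2)$ gives $u-h(\bar y)\le rM'\delta^\beta$, which is (3.9).

Conversely, assume (3.9). Then $h$ is continuous, because $\tau\ge\frac12$. Suppose that $u=h(\bar x)\wedge\Psi((\bar x-\bar y)/\delta)>h(\bar y)$. Each factor of $\Psi$ is then at least $u$, so $\|\bar x-\bar y\|_2\le\sqrt r\,\delta\tau(u)$. Choose $\bar x'$ on the segment from $\bar y$ to $\bar x$ with $h(\bar x')=u$. Applying (3.9) to $\bar x'$ and $\bar y$ gives $u-h(\bar y)\le Mr^{\beta/2}\delta^\beta$.

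(2) Since $\tau$ is non-increasing, the left side of (3.9) with $\beta=1$ is at most $\Lambda(h(\bar x))-\Lambda(h(\bar y))$. Thus (3.9) holds if $\Lambda\circ h$ is Lipschitz.

Conversely, assume (3.9) with $\beta=1$, and take a partition $h(\bar y)=u_0<\dots<u_N=h(\bar x)$. By continuity there are successive points on the segment from $\bar y$ to $\bar x$ at which $h$ takes these values. Summing (3.9) over consecutive points gives

$$\sum_{j=1}^N(u_j-u_{j-1})\tau(u_j)\le M\|\bar x-\bar y\|_2.$$

The supremum of the left side over all partitions is $\Lambda(h(\bar x))-\Lambda(h(\bar y))$.

(3) By $(B_1)$ and $(B_3)$, $\omega_{\mathcal R}(h,\frac12)\le n\,\Omega_{\mathcal R}(h,1/n)$ for all $n$. By (3.2), the right side has lower limit zero. Hence $h$ is constant. ∎

## 4. Multivariate max-min quasi-interpolation neural network operators

For $h:\mathbb R^r\to[0,1]$, the operator $\mathcal P_n(h)$ of [14] is defined by (1.1) with $\mathbb Z^r$ in place of $J_n^r$. Let $\|\cdot\|$ be the supremum norm on $\mathbb R^r$.

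**Theorem 4.1.** For all $r,n\in\mathbb N$ and all $h:\mathbb R^r\to[0,1]$,

$$C_\mu^{-1}\,\Omega_{\mathbb R^r}(h,1/n)\le\|\mathcal P_n(h)-h\|\vee\|\mathcal P_{2n}(h)-h\|\le\Omega_{\mathbb R^r}(h,1/n).$$

The conclusions of Corollary 3.8 and Theorem 3.10 also hold for $\mathcal P_n$ on $\mathbb R^r$. Neither (c) nor (d) is required.

**Proof.** Every point of $\mathbb R^r$ is within $\frac12$ of $\mathbb Z^r$ in each coordinate, so $(A_3)$ holds with $\mathcal R=\mathcal R_n=\mathbb R^r$. The proofs of (2.1), Lemma 2.2, Lemmas 3.2–3.5 and (3.1) use neither the boundedness of the box nor the attainment of a supremum over nodes. They therefore apply with $Q=\mathbb R^r$ and give the displayed inequalities. Corollary 3.8 and Theorem 3.10 were deduced only from the two-sided estimate and Lemma 2.2. ∎

## 5. Examples

All the activation functions below satisfy (a), (b) and (d).

**Logistic and hyperbolic tangent functions.** These are $\mu(y)=(1+e^{-cy})^{-1}$ with $c=1$ and $c=2$. Here

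$$\varphi(t)=\frac{\sinh c}{2(\cosh ct+\cosh c)}\asymp e^{-c|t|}.$$

Taking the supremum over all $h\in Lip_{\mathcal R}(\beta)$ with Hölder constant at most $M$, we have

$$\sup_hE_n(h)=(1+o(1))\,M\Big(\frac{\beta\log n}{cn}\Big)^\beta. \tag{5.1}$$

For the upper bound, use $\Psi^*(\bar z)=O(e^{-c\|\bar z\|_2})$ in (2.2) with $\delta=\beta\log n/(cn)$; the second term there is $O(n^{-\beta})$. For the lower bound, take $t=(1-\varepsilon)\beta c^{-1}\log n$ in (3.8), let $n\to\infty$, and then let $\varepsilon\to0$.

In particular, $h(y)=y$ on $[0,1]$ has error $(1+o(1))\log n/(cn)$. The max-product operators approximate this function with error $O(1/n)$ (see [10, 11]), so the two families differ in order.

Next, $\tau(u)\asymp2-\log u$. The function $G(u)=u(2-\log u)^\beta$, with $G(0)=0$, satisfies

$$\tfrac12(u-v)(2-\log u)^\beta\le G(u)-G(v)\le(u-v)(2-\log u)^\beta,\qquad0\le v<u\le1.$$

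So Theorem 3.10 becomes

$$E_n(h)=O(n^{-\beta})\iff h\,(2-\log h)^\beta\text{ is Hölder continuous of order }\beta.$$

For the test function $h=(y_1^2+y_2^2)/2$ on $[0,1]^2$ used in [14], the gradient of $h(2-\log h)$ is $(1-\log h)\bar y$, which is bounded. Hence $E_n(h)$ is $O(1/n)$ and not $o(1/n)$. This agrees with Table 1 of [14], where $nE_n(h)$ stays between $1.9$ and $2.1$. The Hölder estimate of [14] gives only $O(n^{-1+\varepsilon})$.

**Sigmoidal functions with power decay.** For $\alpha>0$, let

$$\mu(y)=\frac12+c_\alpha\int_0^y(1+s^2)^{-(1+\alpha)/2}\,ds,$$

with $c_\alpha$ chosen so that $\mu$ is sigmoidal. This function satisfies all the hypotheses of [14] with exponent $\alpha$, and $\varphi(t)\asymp t^{-1-\alpha}$ for $t\ge\frac12$. Thus $t_n\asymp n^{\beta/(\alpha+1+\beta)}$, and by Corollary 3.9 the exponent in (3.7) is the best possible under (c).

Here $\tau(u)\asymp u^{-1/(1+\alpha)}$. For $0<\gamma<1$ and $0\le v<u$ we have $(u-v)u^{-\gamma}\asymp u^{1-\gamma}-v^{1-\gamma}$. Therefore

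$$E_n(h)=O(n^{-\beta})\iff h^{1-\frac{\beta}{1+\alpha}}\text{ is Hölder continuous of order }\beta.$$

For the arctangent activation ($\alpha=1$), the exact order on $Lip_{\mathcal R}(1)$ is $n^{-2/3}$, whereas [14, Corollary 3.2] gives $n^{-1/2}$. The rate $O(1/n)$ holds precisely when $\sqrt h$ is Lipschitz.

**The ramp function.** For $\mu(y)=0\vee\big((y+\frac12)\wedge1\big)$, the kernel $\varphi$ vanishes outside $[-\frac32,\frac32]$. By (2.2), $(B_1)$ and (3.2),

$$E_n(h)\vee E_{2n}(h)\asymp\omega_{\mathcal R}(h,1/n)$$

for every $h:\mathcal R\to[0,1]$, with or without zeros.

## Conclusion

The errors of the max-min operators at the indices $n$ and $2n$ together are equivalent to one explicit modulus, with constants independent of the dimension. This holds on $\mathbb R^r$ and on boxes with integer vertices for every activation function satisfying (a) and (b). It holds on all boxes, uniformly in $h$, exactly when (d) is satisfied.

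The operators are saturated, in the usual sense [13], with order $1/n$. Their saturation class consists of the functions $h$ for which $\Lambda\circ h$ is Lipschitz. The tail of the activation function affects the order of approximation only for functions that are not bounded away from zero.

## References

1. İ. Aslan, Approximation by max-min neural network operators, *Numer. Funct. Anal. Optim.* 46 (2025).
2. İ. Aslan, S. De Marchi, W. Erb, $L^p$-convergence of Kantorovich-type max-min neural network operators, arXiv:2407.03329.
3. İ. Aslan, W. Erb, Multidimensional max-min sampling operators with applications, conference abstract, ATSF 2026, Ankara.
4. B. Bede, H. Nobuhara, M. Daňková, A. Di Nola, Approximation by pseudo-linear operators, *Fuzzy Sets and Systems* 159 (2008), 804–820.
5. I. Bloch, H. Maître, Fuzzy mathematical morphologies: a comparative study, *Pattern Recognition* 28 (1995), 1341–1387.
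6. L. Boccali, G. Vinti, Saturation and localization results for max-product generalized sampling operators based on centered bell-shaped kernels, arXiv:2609.11157.
7. L. Coroianu, S. G. Gal, Saturation results for the truncated max-product sampling operators based on sinc and Fejér-type kernels, *Sampl. Theory Signal Image Process.* 11 (2012).
8. D. Costarelli, Best approximation and inverse results for neural network operators, *Results Math.* 79 (2024).
9. D. Costarelli, R. Spigler, Approximation results for neural network operators activated by sigmoidal functions, *Neural Networks* 44 (2013), 101–106.
10. D. Costarelli, G. Vinti, Max-product neural network and quasi-interpolation operators activated by sigmoidal functions, *J. Approx. Theory* 209 (2016), 1–22.
11. D. Costarelli, G. Vinti, Saturation classes for max-product neural network operators activated by sigmoidal functions, *Results Math.* 72 (2017), 1555–1569.
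12. Z. Ditzian, K. G. Ivanov, Strong converse inequalities, *J. Anal. Math.* 61 (1993), 61–111.
13. R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
14. A. Yadav, U. Singh, F. Dai, Max-min neural network operators for approximation of multivariate functions, arXiv:2601.07886.
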